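# OPTIMAL FLOWS FOR NON-DEGENERATE SEMICONCAVE EIKONAL METRICS: SHARP STABILITY WITH ONE ARBITRARY MARGINAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eikonal equation $|\nabla u|=k$ is dual to the search for a flow of least weighted mass between two measures. We assume that the measures have compact support, that $k$ is bounded above and away from zero, and that $k^2$ is semiconcave. This includes Monge's problem, $k=1$. Suppose that one measure has a density in $L^p$, $1<p\le\infty$, the other being arbitrary. We prove that a flow whose cost is within $\varepsilon\le1$ of the minimum lies within $C\varepsilon^{(p-1)/(2p-1)}$ of the optimal flow in the bounded Lipschitz norm, and likewise for the transport density. The same exponent governs perturbations of the measures in $W_1$. It equals $1/2$ for bounded densities and is optimal for every $p$, in every dimension $N\ge2$. We also treat transport to the boundary. As a result, the flows of the Ennaji–Igbida–Nguyen shape from shading scheme, on a square with zero boundary data, converge at the rate $\sqrt h$ against Lipschitz fields vanishing on the boundary.

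**Mathematics Subject Classification.** 49Q22, 49K40, 49L25, 52A40, 65N15.

*Keywords and phrases.* Beckmann problem, transport density, quantitative stability, Eikonal equation, Shape-from-Shading.

## 1. Introduction

The height $u$ of a Lambertian surface, lit from above and seen with brightness $\mathrm I$, solves the Eikonal equation $|\nabla u|=k$ with $k=\sqrt{\mathrm I^{-2}-1}$. Ennaji, Igbida and Nguyen [12] compute its maximal subsolution by discretizing both sides of the duality

$$\max\Big\{\int_\Omega u\,dx:\ |\nabla u|\le k,\ u=0\text{ on }\partial\Omega\Big\}=\min\Big\{\int_\Omega k\,d|\psi|:\ -\operatorname{div}\psi=1\text{ in }\Omega\Big\}.\tag{1.1}$$

The right-hand side is a variant of Beckmann's optimal flow problem [4]. Given two nonnegative measures $\mu,\nu$ of equal mass, this problem reads

$$(\mathrm{OF}):=\min\Big\{\int k\,d|\psi|:\ -\operatorname{div}\psi=\mu-\nu\text{ in }\mathbb R^N\Big\}.\tag{1.2}$$

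For $k=1$ it is the Eulerian form of Monge's problem. The variation $|\phi|$ of an optimal flow $\phi$ is the transport density, which also describes sandpiles and optimal conductors (*cf.* [8, 13, 24]).

A numerical method only delivers a flow that is almost optimal, for data that are almost right. We ask how far such a flow can be from $\phi$.

For $k=1$, the optimal flow is unique when one marginal is absolutely continuous, by results of Ambrosio [1] and Feldman and McCann [15]. For transport to the boundary, see [9, 11]. Discrete flows are known to converge weakly* ([12], Prop. 3.2; see also [3, 5]). These convergence proofs use compactness and give no rate.

Quantitative stability is well developed for the quadratic cost (*cf.* [6, 10, 18, 21]) and for powers of the distance larger than one [22]. It yields error estimates for numerical schemes [19, 21], and sharp exponents have recently been found in several settings (see *e.g.* [17, 23, 27]). That theory relies on the strict convexity of the cost, through which the potential determines the transport map. For a distance cost, optimal plans are not unique and the potential is merely Lipschitz. Transport rays may also be arbitrarily short, and may branch on a set carrying all of $\nu$.

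In this paper we find the optimal stability exponent for (1.2), for compactly supported data and for $k$ bounded, non-degenerate and with $k^2$ semiconcave. If $\mu\le M\,dx$ and $\psi$ exceeds the least cost by $\varepsilon$, we prove that

$$\|\psi-\phi\|_*+\big\||\psi|-|\phi|\big\|_*\le C\big(\sqrt{M\varepsilon}+\varepsilon\big),\tag{1.3}$$

where $\|\cdot\|_*$ is the bounded Lipschitz norm. The measure $\nu$ is arbitrary. No regularity or lower bound is required of $\mu$, and the supports may overlap or be disconnected. A slightly more general inequality gives the optimal exponent for $\mu\in L^p$, and Hölder stability for singular $\mu$ satisfying a Frostman condition of order larger than $N-1$. The method also applies to (1.1), and gives the rate $\sqrt h$ for the discrete flows of [12].

The idea is to decompose the flows into paths and to give each starting point a fictitious past. The pasts do not depend on the flow, so they cancel when two flows are compared. They are chosen so that two almost minimal paths arriving at the same place at the same time are, on average, close along their whole prolonged history. Each past is the mean of the histories that it displaces, as in Sibson's natural neighbour interpolation [25]. The main observation is that this averaging never increases a certain second variation. After a projective change of variables, this follows from the endpoint case of Borell's inequality [7]. Inequalities of Brunn–Minkowski type were used for the stability of potentials in [10], where they bound a second variation from below. Here we need a bound from above.

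Section 2 states the stability estimates and proves their optimality. The pasts are constructed in Section 3, and the estimates are proved in Section 4. Section 5 deals with the discretization.

## 2. Optimal flows and their stability in continuous setting

### Notations

We denote by $B_R$ the closed ball of radius $R$ centred at the origin of $\mathbb R^N$, $N\ge2$, by $\mathcal L^N$ the Lebesgue measure, and by $W_1$ the Euclidean 1-Wasserstein distance. A *flow* is a finite $\mathbb R^N$-valued Radon measure $\psi$, and its cost is $\mathcal C(\psi)=\int k\,d|\psi|$. For a scalar or vector measure $m$, we write $\|m\|$ for its total variation and set

$$\|m\|_*=\sup\Big\{\int X\cdot dm:\ X\in C^1,\ |X|\le1,\ \operatorname{Lip}X\le1\Big\}.$$

Two flows are compared through

$$\mathsf d(\psi_0,\psi_1)=\|\psi_0-\psi_1\|_*+\big\||\psi_0|-|\psi_1|\big\|_*.$$

We write $\mathsf d_\Omega$ when the test functions are required to have compact support in an open set $\Omega$.

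Throughout the paper, $k:\mathbb R^N\to\mathbb R$ satisfies the following assumptions, where $P:=k^2/2$ and $K\ge0$:

(H1) non-degeneracy: $0<k_0\le k\le k_1$;

(H2) semiconcavity: $x\mapsto K|x|^2/2-P(x)$ is convex.

A bounded semiconcave function on $\mathbb R^N$ is Lipschitz, so $P$ and $k$ are Lipschitz. The constants $C$, and those implied by $O(\cdot)$, depend only on $N,R,k_0,k_1,K$, and in Section 3 also on a time horizon $T$.

### 2.1. Duality and decomposition into paths

A *subsolution* is a Lipschitz function $u$ with $|\nabla u|\le k$ a.e. in $\mathbb R^N$. By Kantorovich duality for the distance $d_k$ associated with the length $\int k(\omega)|\dot\omega|$, the value (OF) is the maximum of $\int u\,d(\mu-\nu)$ over subsolutions (see [24], Chap. 4).

Given a subsolution $u$, the *defect* of a Lipschitz path $\omega:[a,b]\to\mathbb R^N$ is

$$e(\omega)=\int_a^b\Big(\tfrac12|\dot\omega|^2+P(\omega)\Big)ds-u(\omega(b))+u(\omega(a))\ \ge0.\tag{2.1}$$

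A path $\omega:[0,\ell]\to\mathbb R^N$ is *natural* if $|\dot\omega|=k(\omega)$ a.e. The integral in (2.1) is then its weighted length, which equals $\int_0^\ell k^2(\omega)\,ds$. For a vector field $X$ and a function $\xi$, both bounded and continuous, we put

$$\Gamma(\psi)=\int X\cdot d\psi+\int\xi\,d|\psi|,\qquad \Gamma(\omega)=\int_0^\ell\big(X(\omega)\cdot\dot\omega+(\xi k)(\omega)\big)\,ds .$$

**Proposition 2.1** ([26]; see also [24], Sect. 4.2)**.** *Let $-\operatorname{div}\psi=\mu-\nu$, with $\mu,\nu$ finite and nonnegative. There are a flow $\psi^c$ and a finite measure $\pi$ on natural paths, with initial law $\nu$ and final law $\mu$, such that $\Gamma(\psi)=\int\Gamma(\omega)\,d\pi+\Gamma(\psi^c)$ for all $X,\xi$.*

Here the common part of $\mu$ and $\nu$ is carried by paths of duration zero. Taking $X=0$ and $\xi=k$, we get for every subsolution $u$

$$\mathcal C(\psi)-\int u\,d(\mu-\nu)=\int e(\omega)\,d\pi+\mathcal C(\psi^c).\tag{2.2}$$

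### 2.2. The stability estimates

Our main result is the following. It is proved in Section 4.1.

**Theorem 2.2.** *Assume* (H1)–(H2)*. Let $\mu,\nu$ be finite nonnegative measures of equal mass on $B_R$. Let $\psi_0,\psi_1$ be admissible in* (1.2)*, with $\mathcal C(\psi_i)\le(\mathrm{OF})+\varepsilon$. Then, for every $M\ge0$,*

$$\mathsf d(\psi_0,\psi_1)\le C\Big(\sqrt{M\varepsilon}+\varepsilon+\big\|(\mu-M\mathcal L^N)^+\big\|\Big).\tag{2.3}$$

**Corollary 2.3.** *Assume in addition that $\mu\in L^p$, $1<p\le\infty$. Let $\theta=\frac{p-1}{2p-1}$, with $\theta=\frac12$ for $p=\infty$.*

(1) *We have $\mathsf d(\psi_0,\psi_1)\le C\big(\|\mu\|_{L^p}^{1-\theta}\varepsilon^\theta+\varepsilon\big)$. In particular, the optimal flow $\phi$ is unique.*

(2) *Let $\tilde\mu,\tilde\nu$ be any nonnegative measures on $B_R$ with the same mass as $\mu$, and let $\tilde\phi$ be any optimal flow for them. Then*

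$$\mathsf d(\phi,\tilde\phi)\le C\big(\|\mu\|_{L^p}^{1-\theta}w^\theta+w\big),\qquad w=W_1(\mu,\tilde\mu)+W_1(\nu,\tilde\nu).$$

*Proof.* For $p=\infty$ take $M=\|\mu\|_{L^\infty}$. Otherwise the last term of (2.3) is at most $\|\mu\|_{L^p}^pM^{1-p}$, and (1) follows by optimizing in $M$.

For (2), choose $\psi'$ with $-\operatorname{div}\psi'=(\mu-\tilde\mu)-(\nu-\tilde\nu)$ and $\|\psi'\|\le w$. Then $\tilde\phi+\psi'$ is admissible for $(\mu,\nu)$, and

$$\mathcal C(\tilde\phi+\psi')\le\mathcal C(\tilde\phi)+k_1w\le\mathcal C(\phi-\psi')+k_1w\le(\mathrm{OF})+2k_1w.$$

It remains to apply (1). □

The exponent $1/2$ is exactly what is needed to reach singular measures down to dimension $N-1$.

**Corollary 2.4.** *In the setting of Theorem 2.2, the following hold.*

(1) *If $\mu(B(x,r))\le r^\alpha$ for all balls, with $N-1<\alpha\le N$, then $\mathsf d(\psi_0,\psi_1)\le C\varepsilon^{(\alpha-N+1)/2}$ for $0<\varepsilon\le1$.*

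(2) *If $\mu$ vanishes on all Borel sets of finite $\mathcal H^{N-1}$ measure, the optimal flow is unique.*

*Proof.* Let $\mu_r$ be the convolution of $\mu$ with the uniform probability on $B_r$, $r\le1$. Add to both $\psi_i$ the same flow from $\mu$ to $\mu_r$, of mass at most $r\|\mu\|$. As above, the resulting flows are optimal for $(\mu_r,\nu)$ up to $\varepsilon+2k_1r\|\mu\|$. For (1), apply (2.3) in $B_{R+1}$ with $r=\varepsilon$ and $M=Cr^{\alpha-N}$.

For (2), the set where the upper $(N-1)$-density of $\mu$ exceeds a given positive number has finite $\mathcal H^{N-1}$ measure ([2], Thm. 2.56). This density therefore vanishes $\mu$-a.e. Fix $\eta>0$ and let $E_r=\{x:\mu(B(x,2r))\le\eta r^{N-1}\}$. Then $\mu(\mathbb R^N\setminus E_r)\to0$ as $r\to0$, and the convolution of $\mu\llcorner E_r$ has density at most $M=C\eta/r$. For two optimal flows, (2.3) gives in the limit $\mathsf d(\psi_0,\psi_1)\le C\sqrt{\eta\|\mu\|}$. Since $\eta$ is arbitrary, they coincide. □

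To prove optimality we thicken the classical four-point example, as Letrouit [20] does for the quadratic cost.

**Proposition 2.5.** *Let $k=1$, $N\ge2$ and $1<p\le\infty$. Neither part of Corollary 2.3 holds with an exponent larger than $\theta$, uniformly over bounded sets of $\mu$ in $L^p$. This is so for each of the two terms of $\mathsf d$, and even when $\tilde\mu=\mu$.*

*Proof.* For small $r>0$, let $\mu$ have density $r^{-1/p}$ on

$$\{x\in(-1,1)^N:\ |x_1|>1/2,\ |x_N|<r\}.$$

Its $L^p$ norm does not depend on $r$, and its mass is $m=2^{N-1}r^{1-1/p}$. Put $a=e_N+2re_1$ and $\tilde a=e_N-2re_1$, and let

$$\nu=\tfrac m2(\delta_a+\delta_{-a}),\qquad\tilde\nu=\tfrac m2(\delta_{\tilde a}+\delta_{-\tilde a}).$$

Then $w\le4rm$, so that $w^\theta\le Cm$.

For $\mu$-a.e. $x$, the product $x\cdot a$ has the sign of $x_1$ and $x\cdot\tilde a$ has the opposite sign. In both problems the optimal flow joins each $x$ to the nearest atom. Up to $O(r)$, that atom is $\operatorname{sign}(x_1)e_N$ for $\phi$ and $-\operatorname{sign}(x_1)e_N$ for $\tilde\phi$.

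The integral of $X(z)=z_1e_N$ along the segment from the atom to $x$ is $-|x_1|/2+O(r)$ in the first case and $|x_1|/2+O(r)$ in the second. The mean of $\xi(z)=z_1z_N$ on the segment is $|x_1|/6+O(r)$ and $-|x_1|/6+O(r)$ respectively. After cutting off $X$ and $\xi$, we find that both terms of $\mathsf d(\phi,\tilde\phi)$ are at least $m/C$. This proves the claim for (2). It follows for (1), since (1) implies (2) with the same exponent. □

Dividing this example by $m$ and letting $r\to0$ gives two distinct optimal flows for a measure $\mu$ with bounded density on a hyperplane. Thus the threshold $N-1$ in Corollary 2.4 cannot be lowered.

We now turn to problem (1.1), where the measure on the boundary is not prescribed. The next result is proved in Section 4.2.

**Theorem 2.6.** *Assume* (H1)–(H2)*. Let $\Omega\subset B_R$ be any open set, let $0\le f\le1$ be measurable, and let $u=d_k(\cdot,\partial\Omega)$. Among the flows $\psi$ on $\Omega$ with $-\operatorname{div}\psi=f$ in $\mathcal D'(\Omega)$, there is a unique one $\phi$ of least cost. Its cost is $\int_\Omega uf\,dx$, and every such $\psi$ satisfies*

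$$\mathsf d_\Omega(\psi,\phi)\le C(\sqrt\varepsilon+\varepsilon),\qquad\varepsilon=\mathcal C(\psi)-\mathcal C(\phi).$$

**Remark 2.7.** The exponent is again optimal. Take $\Omega=(0,1)^2$ and $k=f=1$. Serve the points with $1/8<x_1<1/4$ and $0<x_1-x_2<r$ from the left side instead of the bottom side. The cost increases by $O(r^2)$, while the horizontal component of the flow changes by an amount of order $r$.

## 3. Prolongation of paths

This section is devoted to the following result.

**Proposition 3.1.** *Assume* (H1)–(H2)*. Let $u$ be a subsolution, $T>0$ and $S=2k_1+1+T\operatorname{Lip}P$. Let $Y\subset B_R$ be finite, and let $\delta=T/n_*\le1$ with $n_*\in\mathbb N$. There are $S$-Lipschitz curves*

$$Z^{y,s}:[0,s]\to\mathbb R^N,\qquad Z^{y,s}(s)=y,\qquad y\in Y,\quad s\in\{0,\delta,\dots,T-\delta\},$$

*and, for each $t\in(0,1]$, a Borel function $\Lambda$ on $\mathbb R^N\times(0,T]$ with*

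$$0\le\Lambda\le C,\qquad\iint\Lambda\,dx\,d\tau\le Ct,\tag{3.1}$$

*having the following property. For $i=0,1$, let $\omega_i:[s_i,\tau]\to\mathbb R^N$ be $S$-Lipschitz, with $s_i\in\delta\mathbb Z$, $0\le s_i<\tau\le T$, $\omega_i(s_i)\in Y$ and $\omega_i(\tau)=x\in B_R$. Let $\bar\omega_i$ be $\omega_i$ preceded by $Z^{\omega_i(s_i),s_i}$. Then*

$$\int_0^\tau|\bar\omega_0-\bar\omega_1|\,ds\le\frac Ct\big(e(\omega_0)+e(\omega_1)+\delta\big)+\Lambda(x,\tau).\tag{3.2}$$

*The constants do not depend on $u$, $Y$, $\delta$ or $t$.*

### 3.1. Second differences of the Hopf–Lax operator

For bounded $g$ and $r>0$, let

$$Q_rg(x)=\inf_z\Big\{g(z)+\frac{|x-z|^2}{2r}\Big\}.$$

Recall that $Q_{r+r'}=Q_rQ_{r'}$ and that only the points with $|x-z|^2\le2r\operatorname{osc}g$ matter.

We call *family* a bounded function $(z,t)\mapsto g^t(z)$ on $\mathbb R^N\times[-1,1]$ which is lower semicontinuous in $z$, concave in $t$, and independent of $t$ for $z$ outside a compact set. If $g$ is a family, so are $Q_rg$ and $g+\delta P$. For a fixed $t\in(0,1]$ and $0\le a\le T$, we define

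$$[g]=2g^0-g^t-g^{-t}\ge0,\qquad\mathcal E_a(g)=\int_0^a\!\!\int_{\mathbb R^N}[Q_rg]\,dx\,dr.$$

We shall use the projective variables $v=x/r$ and $\sigma=1/r$, in which

$$Q_rg(x)-\frac{|x|^2}{2r}=\inf_z\Big\{g(z)-v\cdot z+\frac\sigma2|z|^2\Big\},\qquad dx\,dr=\sigma^{-N-2}\,dv\,d\sigma.\tag{3.3}$$

The first lemma provides the initial bound.

**Lemma 3.2.** *Let $g^t=g+tV$, where $g$ is lower semicontinuous, $|g|\le C_0$, $V$ is supported in $B_{C_0}$ and $|V(z)-V(z')|\le\max_i|z_i-z_i'|$. Then $\mathcal E_T(g)\le C(N,T,C_0)\,t^2$.*

*Proof.* Fix $r\le T$ and let

$$G^t(x)=\frac{|x|^2}{2r}-Q_rg^t(x)=\sup_z\Big\{\frac{x\cdot z}r-\frac{|z|^2}{2r}-g(z)-tV(z)\Big\}.$$

Write $G^t+G^{-t}$ as a supremum over pairs $(z,z')$. For each pair, $V(z')-V(z)\le\pm(z'_i-z_i)$ for some $i$ and some sign. Since $G^0$ is convex, we obtain

$$[Q_rg](x)\le\sum_{i=1}^N\big(G^0(x+tre_i)+G^0(x-tre_i)-2G^0(x)\big).$$

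The left-hand side vanishes outside a fixed cube, and $|\nabla G^0|\le C/r$ within distance $T$ of that cube. For a convex function of one variable, the integral over an interval of the second difference of step $tr$ is at most $(tr)^2$ times the oscillation of the derivative on the interval enlarged by $tr$. Hence $\int[Q_rg]\,dx\le Ct^2r$. □

The second lemma is the heart of the argument. It allows us to insert a new starting point without increasing $\mathcal E_a$ at all.

**Lemma 3.3.** *Let $g$ be a family, $a>0$, $y\in\mathbb R^N$ and $c<g^0(y)$. Put $q(x,r)=c+|x-y|^2/(2r)$. The set*

$$\mathcal U=\{(x,r)\in\mathbb R^N\times(0,a):\ q(x,r)<Q_rg^0(x)\}$$

*is open, bounded and nonempty, and the following hold.*

(1) *If $z(x,r)$ is a measurable choice of minimizers in $Q_rg^0(x)$, its mean over $\mathcal U$ is $y$.*

(2) *Let $w$ be bounded and measurable, with $Q_rg^t(x)\le Q_rg^0(x)+t\,w(x,r)$ for all $x$, all $r\in(0,a)$ and all $|t|\le1$. Let $\bar w$ be its mean over $\mathcal U$. Define a family $\tilde g$ by*

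$$\tilde g^t(y)=\min\{g^t(y),\,c+t\bar w\},\qquad\tilde g^t=g^t\ \text{ elsewhere}.$$

*Then $\mathcal E_a(\tilde g)\le\mathcal E_a(g)$.*

*Proof.* The set $\mathcal U$ is open by continuity and bounded because $g$ is bounded. It is nonempty because $Q_rg^0(y)\to g^0(y)$ as $r\to0$.

For each $r$, the function $(Q_rg^0-q)^+$ is Lipschitz with compact support, so its gradient has integral zero. Almost everywhere, this gradient equals $(y-z(x,r))/r$ on the section of $\mathcal U$ and vanishes outside it. This proves (1), which is a form of Sibson's identity [25].

To prove (2), we translate so that $y=0$ and consider

$$\mathcal V(t,b)=\int_0^a\!\!\int(Q_rg^t-q-b)^+\,dx\,dr,\qquad|t|\le1,\ b\in\mathbb R.$$

Let $H(t,v,\sigma)$ be the infimum in (3.3) for $g^t$. As an infimum of concave functions, it is jointly concave in $(t,v,\sigma)$. We have $\mathcal V(t,b)=\mathfrak m(A_{t,b})$, where

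$$A_{t,b}=\{(v,\sigma,\zeta)\in\mathbb R^{N+2}:\ \sigma>1/a,\ c+b<\zeta<H(t,v,\sigma)\},\qquad d\mathfrak m=\sigma^{-(N+2)}dv\,d\sigma\,d\zeta.$$

We use the following theorem of Borell ([7], Thm. 3.2). If a measure $\mathfrak m$ on an open convex subset of $\mathbb R^n$ has density $\varrho^{-n}$, with $\varrho$ positive and convex, then

$$\mathfrak m\big((1-\lambda)A+\lambda A'\big)\ge\min\{\mathfrak m(A),\mathfrak m(A')\}$$

for all open subsets $A,A'$ and $0<\lambda<1$. It applies with $n=N+2$ and $\varrho=\sigma$. The concavity of $H$ gives $(1-\lambda)A_{0,0}+\lambda A_{t,b}\subset A_{\lambda t,\lambda b}$, and so

$$\mathcal V(\lambda t,\lambda b)\ge\min\{\mathcal V(0,0),\mathcal V(t,b)\}.\tag{3.4}$$

The set $\{Q_rg^0=q\}$ is negligible, since in the variables $(v,\sigma)$ it is a level set of a concave function below its supremum. By the assumption on $w$ and dominated convergence,

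$$\mathcal V(\lambda t,\lambda b)\le\iint\big(Q_rg^0-q+\lambda(tw-b)\big)^+=\mathcal V(0,0)+\lambda|\mathcal U|(t\bar w-b)+o(\lambda).$$

If $b>t\bar w$, the right-hand side is smaller than $\mathcal V(0,0)$ for small $\lambda>0$. Then (3.4) forces $\mathcal V(t,b)<\mathcal V(0,0)$. Letting $b\downarrow t\bar w$, we get $\mathcal V(t,t\bar w)\le\mathcal V(0,0)$ for all $|t|\le1$.

Finally, $Q_r\tilde g^t=Q_rg^t-(Q_rg^t-q-t\bar w)^+$. Therefore

$$\mathcal E_a(\tilde g)-\mathcal E_a(g)=\mathcal V(t,t\bar w)+\mathcal V(-t,-t\bar w)-2\mathcal V(0,0)\le0.\qquad\square$$

The last lemma accounts for the weight. It is trivial when $k$ is constant.

**Lemma 3.4.** *For every family $g$ and $0<a\le T$, we have $\mathcal E_a(g+\delta P)\le(1+KT\delta)^{N+2}\mathcal E_a(g)$.*

*Proof.* Consider triples $\Phi=(\Phi_0,\Phi_+,\Phi_-)$ of locally bounded, lower semicontinuous, superlinear functions which agree outside a compact set and satisfy $\Phi_++\Phi_-\le2\Phi_0$. For large $|v|$, the suprema defining the Legendre transforms $\Phi_j^*(v)$ are attained outside that set. So the three transforms agree outside a compact set, and for the same reason so do the convex envelopes $\Phi_j^{**}$. Put

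$$\mathcal B(\Phi)=\int(\Phi_+^*+\Phi_-^*-2\Phi_0^*)\,dv.$$

We claim that

$$\mathcal B(\Phi+F)\ge\mathcal B(\Phi)\quad\text{for every convex }F:\mathbb R^N\to\mathbb R.\tag{3.5}$$

For $\lambda\in[0,1]$, let $\varphi_j=(\Phi_j+\lambda F)^{**}$. These convex functions agree outside a compact set, and $\varphi_++\varphi_-\le2\varphi_0$. The function $\lambda\mapsto\varphi_j^*(v)$ is Lipschitz, with derivative $-F(\nabla\varphi_j^*(v))$ for a.e. $(\lambda,v)$. The image of $\mathcal L^N$ under $\nabla\varphi_j^*$ is the Monge–Ampère measure $\mathrm{MA}(\varphi_j)$. Thus (3.5) will follow, by integration in $\lambda$, from

$$\int F\,d\big(2\mathrm{MA}(\varphi_0)-\mathrm{MA}(\varphi_+)-\mathrm{MA}(\varphi_-)\big)\ge0.\tag{3.6}$$

The measure in (3.6) has compact support, and $\mathrm{MA}$ is weakly continuous under locally uniform convergence (see [16], Chap. 2). By mollification we may assume that $F$ and the $\varphi_j$ are smooth.

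Let $J(\varphi)=\int F\det D^2\varphi$, the integral being taken over a large ball. Let $\varphi+s\eta$ be a segment of smooth convex functions, with $\eta$ compactly supported in that ball. The cofactor matrix of a Hessian is symmetric and divergence free, so

$$\frac d{ds}J(\varphi+s\eta)=\int\eta\ \operatorname{cof}\big(D^2(\varphi+s\eta)\big):D^2F,\qquad\frac{d^2}{ds^2}J(\varphi+s\eta)=-\int B\nabla\eta\cdot\nabla\eta,$$

where $B=\partial_\kappa\operatorname{cof}\big(D^2(\varphi+s\eta+\kappa F)\big)\big|_{\kappa=0}$. For a unit vector $n$, the number $\operatorname{cof}(A)n\cdot n$ is the determinant of the quadratic form $A$ on $n^\perp$. This is monotone in $A\ge0$, so $B\ge0$.

Hence $J$ is concave along such segments, and nondecreasing when $\eta\ge0$. It follows that

$$2J(\varphi_0)\ge2J\Big(\frac{\varphi_++\varphi_-}2\Big)\ge J(\varphi_+)+J(\varphi_-),$$

which proves (3.6) and (3.5).

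Now identify $g$ with the triple $(g^0,g^t,g^{-t})$. By (3.3),

$$\mathcal E_a(g)=\int_{1/a}^\infty\mathcal B\big(g+\tfrac\sigma2|z|^2\big)\,\sigma^{-N-2}\,d\sigma.$$

By (H2), we can apply (3.5) with $F=\delta(K|z|^2/2-P)$, which gives

$$\mathcal B\big(g+\delta P+\tfrac\sigma2|z|^2\big)\le\mathcal B\big(g+\tfrac{\sigma+K\delta}2|z|^2\big).$$

We conclude by shifting $\sigma$, since $\sigma+K\delta\le(1+KT\delta)\sigma$ for $\sigma\ge1/T$. □

### 3.2. Construction of the pasts

*Proof of Proposition 3.1.* Adding a constant to $u$ and truncating it, we may assume that $0\le u\le2k_1R$ on $\mathbb R^N$. This does not change the defect of paths with endpoints in $B_R$.

*Step 1: chains.* Let $L=\operatorname{Lip}k$ and

$$c(z,z')=\frac{|z'-z|^2}{2\delta}+\delta P(z'),\qquad\hat u=\frac u{1+(L+1)\delta}.$$

Since $u(z')-u(z)\le k(z')|z'-z|+\frac L2|z'-z|^2\le(1+L\delta)\,c(z,z')$, we have

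$$\hat u(z')-\hat u(z)<c(z,z').\tag{3.7}$$

A *root* is a pair $(z,j)$ with $0\le j<n_*$, where $z\in\mathbb R^N$ if $j=0$ and $z\in Y$ if $j\ge1$. A *chain* at step $n<n_*$ is a sequence $\mathbf z=(z_j,\dots,z_n)$, $j\le n$, such that $(z_j,j)$ is a root. Its action is

$$\mathcal A(\mathbf z)=\hat u(z_j)+\sum_{i=j}^{n-1}c(z_i,z_{i+1}).$$

By (3.7), $\mathcal A(\mathbf z)\ge\hat u(z_n)$, with strict inequality if $j<n$.

Suppose that $j<n$ and that $\mathbf z$ has least action among the chains with at least one leg that end at $z_n$ at step $n$. We claim that

$$|z_{i+1}-z_i|\le S\delta\qquad\text{for }j\le i<n.\tag{3.8}$$

Let $\rho=|z_{j+1}-z_j|$. If $j=0$, minimality in $z_0$ gives $\rho\le k_1\delta$. If $j\ge1$, we compare with the chain which starts from $z_j$ one step earlier and passes through the midpoint of $[z_j,z_{j+1}]$. This gives $\rho^2/(4\delta)\le\delta\sup P$, so $\rho\le2k_1\delta$. Minimality in an intermediate point gives $|z_{i+1}-2z_i+z_{i-1}|\le\delta^2\operatorname{Lip}P$. The claim follows.

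*Step 2: definition of the pasts.* To each root $(y,n)$ we attach a sequence $Z=(Z_0,\dots,Z_n)$ with $Z_n=y$ and $|Z_{i+1}-Z_i|\le S\delta$. The curve $Z^{y,n\delta}$ will be its piecewise affine interpolation. A chain preceded by the past of its root is denoted by $\bar{\mathbf z}=(\bar z_0,\dots,\bar z_n)$.

For $n=0$ there is nothing to choose. We treat the other roots one at a time, by increasing $n$, and in a fixed order of $Y$ for each $n$.

When the turn of $(y,n)$ comes, call a chain at step $n$ *available* if its root has already been treated. All chains with at least one leg are available. Let $g(z)$ be the least action of an available chain ending at $z$. The minimum is attained, $g$ is lower semicontinuous, and $0\le g\le C$ by comparison with a constant chain. By (3.7), $g(y)>\hat u(y)$.

Let $\mathcal U$ be the set of Lemma 3.3 for $g^0=g$, $c=\hat u(y)$ and $a=T-n\delta$. For each $(x,r)$, select measurably an available chain $\mathbf z(x,r)$ minimizing $\mathcal A(\mathbf z)+|x-z_n|^2/(2r)$. We define

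$$Z=\frac1{|\mathcal U|}\iint_{\mathcal U}\bar{\mathbf z}(x,r)\,dx\,dr.\tag{3.9}$$

Lemma 3.3(1) gives $Z_n=y$. The bound on the increments follows from (3.8) and induction.

Since $0\le g\le C$, we have $|x-y|\le C$ and $|z_n(x,r)-x|\le C$ on $\mathcal U$. Hence all points averaged in (3.9) lie in a ball $B_{R'}$, where $R+ST\le R'\le C$.

*Step 3: the second variation.* Fix $m<n_*$ and a coordinate index $l\le N$. Choose $V$ as in Lemma 3.2, equal to the $l$-th coordinate on $B_{R'}$. For $m\le n<n_*$, set

$$g_n^t(z)=\min\{\mathcal A(\mathbf z)+tV(\bar z_m):\ \mathbf z\text{ a chain at step }n,\ z_n=z\}.$$

Then $g_m^t=g_m^0+tV$. The family $g_{n+1}$ is obtained from $Q_\delta g_n+\delta P$ by inserting the roots $(y,n+1)$ one at a time, each with the value $\hat u(y)+tV(Z_m)$.

Each insertion is of the type described in Lemma 3.3(2), with $w(x,r)=V(\bar z_m(x,r))$. Indeed, the inequality required of $w$ follows by using $\mathbf z(x,r)$ as a competitor. Moreover $\bar w=V(Z_m)$ by (3.9), because $V$ is linear on $B_{R'}$.

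Write $E_n=\mathcal E_{T-n\delta}(g_n)$ and $E_{n_*}=0$. The semigroup property gives $\mathcal E_{T-(n+1)\delta}(Q_\delta g_n)=E_n-\mathcal E_\delta(g_n)$. By Lemmas 3.3 and 3.4,

$$E_{n+1}\le(1+KT\delta)^{N+2}\big(E_n-\mathcal E_\delta(g_n)\big).$$

Iterating, and using Lemma 3.2, we obtain

$$\sum_{n=m}^{n_*-1}\mathcal E_\delta(g_n)\le e^{(N+2)KT^2}E_m\le Ct^2.\tag{3.10}$$

We now display the dependence on $m$ and $l$, and define for $0<r\le\delta$

$$\Lambda(x,n\delta+r)=\frac\delta t\sum_{m=0}^n\sum_{l=1}^N[Q_rg_{n;m,l}](x).$$

By (3.10), $\iint\Lambda\le Ct$.

*Step 4: comparison of two paths.* Write $\tau=n\delta+r$ with $0<r\le\delta$. Sampling $\omega_i$ at the multiples of $\delta$ gives a chain $\mathbf z^i$ at step $n$, and $\bar{\mathbf z}^i$ lies in $B_{R'}$. By Jensen's inequality and the Lipschitz continuity of $P$,

$$\mathcal A(\mathbf z^i)+\frac{|x-z^i_n|^2}{2r}\le u(x)+e(\omega_i)+C\delta\le Q_rg_n^0(x)+e(\omega_i)+C\delta.$$

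In the last inequality we used $Q_rg^0_n\ge Q_r\hat u\ge u-C\delta$.

Use one of the two chains as a competitor in $Q_rg_n^t(x)$ and the other in $Q_rg_n^{-t}(x)$, and then exchange them. This yields

$$t\,|V(\bar z_m^0)-V(\bar z_m^1)|\le[Q_rg_{n;m,l}](x)+e(\omega_0)+e(\omega_1)+C\delta.$$

Multiplying by $\delta/t$ and summing over $m\le n$ and $l\le N$ gives (3.2), since the Riemann sum differs from the integral by $O(\delta)$. The left-hand side of (3.2) is at most $ST^2$, so we may replace $\Lambda$ by $\min\{\Lambda,ST^2\}$. □

## 4. Proof of the stability estimates

In this section $X$ and $\xi$ are $C^1$, bounded by 1 and 1-Lipschitz. For a bounded Lipschitz function $\zeta$ of time and a path $\omega$ on $[a,b]$, let

$$A(\omega)=\int_a^b\zeta(s)\big(X(\omega)\cdot\dot\omega+(\xi k)(\omega)\big)\,ds.$$

Let $\omega_0,\omega_1$ be $S$-Lipschitz on $[a,b]$. Differentiating $A((1-\lambda)\omega_0+\lambda\omega_1)$ in $\lambda$ and integrating by parts in $s$, we find

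$$|A(\omega_0)-A(\omega_1)|\le C\int_a^b|\omega_0-\omega_1|\,ds+\sum_{s\in\{a,b\}}|\zeta(s)|\,|\omega_0(s)-\omega_1(s)|\max_{[\omega_0(s),\omega_1(s)]}|X|,\tag{4.1}$$

where $C$ also depends on $S$ and $\zeta$.

A natural path with endpoints in $B_R$ has duration $\ell\le(2k_1R+e(\omega))/k_0^2$. In particular,

$$|\Gamma(\omega)|\le C(1+e(\omega)).\tag{4.2}$$

We call it *good* if $e(\omega)\le1$. Then $\ell\le T_0-1$, where $T_0=1+(2k_1R+1)/k_0^2$.

We shall apply Proposition 3.1 with $\delta\le1/2$ and with $Y$ a finite $\delta$-net of $B_R$. Fix a Borel map $y\mapsto\hat y\in Y$ with $|y-\hat y|\le\delta$, and put $\hat s=\delta\lfloor s/\delta\rfloor-\delta$ for $s\ge1$. For a good path $\omega$ starting at $y$, let $\omega^s$ be the path that goes affinely from $\hat y$ to $y$ during $[\hat s,s]$ and then follows $\omega$ during $[s,s+\ell]$. It is $S$-Lipschitz, and $e(\omega^s)\le e(\omega)+C\delta$.

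### 4.1. Prescribed marginals

*Proof of Theorem 2.2.* Let $u$ be an optimal subsolution, normalized so that $0\le u\le2k_1R$ on $B_R$. Decompose $\psi_i$ by Proposition 2.1. By (2.2),

$$\int e\,d\pi_i+\mathcal C(\psi_i^c)\le\varepsilon.\tag{4.3}$$

*Step 1: a cut-off in time.* We release each path at all times of a bounded interval. To avoid boundary terms, we need a cut-off which is almost constant along almost minimal paths. Put

$$\Theta_0=k_1^2(T_0+1),\qquad T_1=(\Theta_0+1+2k_1R)/k_0^2,\qquad T=T_0+T_1,$$

and note that $T_1\ge T_0+1$. Take $\zeta$ supported in $[T_0,T_0+1]$ with $\int\zeta=1$. Take a 1-Lipschitz function $\chi$ equal to 1 on $(-\infty,\Theta_0]$ and to 0 on $[\Theta_0+1,\infty)$.

For an $S$-Lipschitz curve $\gamma:[0,\tau]\to\mathbb R^N$ ending in $B_R$, define

$$\Theta(\gamma)=\int_0^\tau k^2(\gamma)\,ds-u(\gamma(\tau)),\qquad F(\gamma)=\chi(\Theta(\gamma))\,A(\gamma).$$

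Then $|A(\gamma)|\le C$, and $F(\gamma)=0$ unless $T_0<\tau<T_1$. If $\gamma_0,\gamma_1$ have the same duration and the same final point, (4.1) and $\zeta(0)=0$ give

$$|F(\gamma_0)-F(\gamma_1)|\le C\int_0^\tau|\gamma_0-\gamma_1|\,ds.\tag{4.4}$$

*Step 2: a formula for $\Gamma(\omega)$.* Let $\omega$ be a good path starting at $y$, let $s\in[1,T_1]$, and write $Z=Z^{\hat y,\hat s}$. We have

$$A(\omega^s)=A(\overline{\omega^s})-A(Z),\qquad\Theta(\overline{\omega^s})=\Theta(Z)+e(\omega)+O(\delta).$$

If $\hat s>T_0+1$, then $A(\omega^s)=0$. Otherwise $\Theta(Z)\le\Theta_0$, so $\chi(\Theta(Z))=1$. In both cases

$$A(\omega^s)=\chi(\Theta(Z))\big(A(\overline{\omega^s})-A(Z)\big)=F(\overline{\omega^s})-F(Z)+O(e(\omega)+\delta).$$

Since $\ell\le T_0-1$, Fubini's theorem gives $\int_1^{T_1}A(\omega^s)\,ds=\Gamma(\omega)+O(\delta)$. The arrival time $\tau=s+\ell$ sweeps an interval containing $[T_0,T_1]$. Therefore

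$$\Gamma(\omega)+G(y)=\int_{T_0}^{T_1}F\big(\overline{\omega^{\tau-\ell}}\big)\,d\tau+O(e(\omega)+\delta),\qquad G(y):=\int_1^{T_1}F(Z^{\hat y,\hat s})\,ds.\tag{4.5}$$

The function $G$ is Borel, satisfies $|G|\le C$, and depends only on the starting point.

*Step 3: conclusion.* Fix $t\in(0,1]$. Let $\omega_0,\omega_1$ be natural paths with endpoints in $B_R$ and the same final point $x$. We have

$$\big|\Gamma(\omega_0)+G(\omega_0(0))-\Gamma(\omega_1)-G(\omega_1(0))\big|\le\frac Ct\big(e(\omega_0)+e(\omega_1)+\delta\big)+C\int_0^T\Lambda(x,\tau)\,d\tau.$$

If both paths are good, this follows from (4.5), (4.4) and (3.2). Otherwise it follows from (4.2).

The measures $\pi_0$ and $\pi_1$ have the same final law $\mu$, so they admit a coupling under which the two paths end at the same point. We integrate the last inequality against this coupling. The terms containing $G$ cancel, since both initial laws equal $\nu$. By (4.3) and (3.1),

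$$|\Gamma(\psi_0)-\Gamma(\psi_1)|\le\frac Ct\big(\varepsilon+\delta\|\mu\|\big)+CMt+C\big\|(\mu-M\mathcal L^N)^+\big\|.$$

Let $\delta\to0$, take the infimum over $t\in(0,1]$, and then the supremum over $X$ and $\xi$. □

### 4.2. Transport to the boundary

In view of the discretization, we allow the paths to start in a layer around $\partial\Omega$.

**Proposition 4.1.** *Assume* (H1)–(H2)*. Let $\Omega\subset B_{R-1}$ be open, let $u$ be a subsolution vanishing on $\partial\Omega$, and let $0\le\eta\le1$. For $i=0,1$, suppose that $-\operatorname{div}\psi_i=\mu_i-\nu_i$ in $\mathbb R^N$, where $0\le\mu_i\le\mathcal L^N\llcorner B_R$ and $\nu_i$ is a finite signed measure carried by $\{\operatorname{dist}(\cdot,\partial\Omega)\le\eta\}$. If $\mathcal C(\psi_i)-\int u\,d(\mu_i-\nu_i)\le\varepsilon$, then*

$$\mathsf d_\Omega(\psi_0,\psi_1)\le C\Big(\sqrt\varepsilon+\varepsilon+\|\mu_0-\mu_1\|+\eta\big(1+\|\nu_0^-\|+\|\nu_1^-\|\big)\Big).$$

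*Proof.* Let $X,\xi$ have compact support in $\Omega$. Apply Proposition 2.1 with initial law $\nu_i^+$ and final law $\mu_i+\nu_i^-$. Then (4.3) holds.

Split $\pi_i$ into three parts, with final laws $\mu_0\wedge\mu_1$, $\mu_i-\mu_0\wedge\mu_1$ and $\nu_i^-$. By (4.2), the second part contributes at most $C(\|\mu_0-\mu_1\|+\varepsilon)$ to $\Gamma(\psi_i)$. A path of the third part has $|u|\le k_1\eta$ at both ends, hence length at most $C(\eta+e(\omega))$. This part contributes at most $C(\eta\|\nu_i^-\|+\varepsilon)$.

Couple the two first parts so that the paths $\omega_0,\omega_1$ have the same final point $x$. By (4.2), the pairs in which some path is not good contribute at most $C\varepsilon$. Consider a good pair, say with durations $\ell_0\le\ell_1$, and put

$$\gamma_i(s)=\omega_i(\ell_i-s),\qquad D=\int_0^{\ell_0}|\gamma_0-\gamma_1|\,ds,\qquad\bar e=e(\omega_0)+e(\omega_1).$$

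Apply (3.2), with $T=T_0+1$, to the paths $\omega_i^{\tau-\ell_i}$, and average over $\tau\in[T_0,T]$. We get

$$D\le\frac Ct(\bar e+\delta)+\int_0^T\Lambda(x,\tau)\,d\tau.\tag{4.6}$$

Since $\int_0^{\ell_i}k^2(\gamma_i)\,ds=u(x)+e(\omega_i)+O(\eta)$, we have $\ell_1-\ell_0\le C(D+\bar e+\eta)$. This bounds the contribution of the extra piece of $\omega_1$.

On the common interval we use (4.1) with $\zeta=1$. Let $\rho=|\gamma_0(\ell_0)-\gamma_1(\ell_0)|\le C$. The point $\gamma_0(\ell_0)$ is within $\eta$ of $\partial\Omega$, where $X$ vanishes, so the only endpoint term is at most $\rho(\eta+\rho)$. The function $\gamma_0-\gamma_1$ is $2k_1$-Lipschitz and vanishes at 0, so $\rho^2\le4k_1D$. Altogether,

$$|\Gamma(\omega_0)-\Gamma(\omega_1)|\le C(D+\bar e+\eta).$$

By (4.6), (4.3) and (3.1), the integral of this quantity is at most $C\big((\varepsilon+\delta)/t+t+\eta\big)$. We let $\delta\to0$ and optimize in $t$. □

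*Proof of Theorem 2.6.* Extend $u$ by $-d_k(\cdot,\partial\Omega)$ outside $\Omega$, which gives a subsolution on $\mathbb R^N$. Select measurably a minimal path from $\partial\Omega$ to each $x\in\Omega$, and let $\phi$ be their superposition with weight $f(x)\,dx$. Then $-\operatorname{div}\phi=f\mathbf 1_\Omega-\nu_0$, with $\nu_0\ge0$ carried by $\partial\Omega$. We have $\mathcal C(\phi)\le\int_\Omega uf$, and equality holds by (2.2).

Let $\psi$ be any competitor and $\psi_s=\psi\llcorner\{u>s\}$. By the slicing theorem ([14], 4.2.1), for a.e. $s>0$ we have $-\operatorname{div}\psi_s=f\mathbf 1_{\{u>s\}}-\nu_s$ in $\mathbb R^N$. Here $\nu_s$ is a signed measure carried by $\{u=s\}$, and $\int_0^\infty\|\nu_s\|\,ds\le k_1\|\psi\|$.

Choose a sequence $s\to0$ along which $s\|\nu_s\|\to0$. The quantities

$$\mathcal C(\psi_s)-\int_{\{u>s\}}uf\,dx+\int u\,d\nu_s$$

are nonnegative by (2.2), and they converge to $\mathcal C(\psi)-\mathcal C(\phi)$. Hence $\phi$ is optimal. Apply Proposition 4.1 in $B_{R+1}$ to $\phi$ and $\psi_s$, with $\eta=s/k_0$, and let $s\to0$. This gives the estimate, and uniqueness follows. □

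## 5. Discretization

In this section $\Omega=(0,1)^2$ and $f=1$. The flow $\phi$ and the signed distance $u$ are those of the preceding proof.

### 5.1. The discrete problems

We recall the scheme of [12]. Let $1/h\in\mathbb N$. Grid functions are defined on $h\mathbb Z^2\cap\overline\Omega$ and extended by zero. Let $\nabla_h$ be the forward difference gradient, and let $\operatorname{div}_h=-\nabla_h^*$ be the backward difference divergence. The two problems are

$$(\mathrm M)_d=\max\Big\{h^2\sum_zv(z):\ |\nabla_hv|\le k,\ v=0\text{ on }\partial\Omega\Big\},$$

$$(\mathrm{OF})_d=\min\Big\{h^2\sum_zk(z)|\psi(z)|:\ -\operatorname{div}_h\psi=1\text{ at the nodes of }\Omega\Big\}.$$

Their values are equal, and any solutions $u_h,\phi_h$ satisfy $\phi_h\cdot\nabla_hu_h=k|\phi_h|$ ([12], Sect. 3.2). Thus $\phi_h$ is a nonnegative multiple of $\nabla_hu_h$ at each node.

We have $u_h\ge0$, because $|u_h|$ is admissible. Consequently $\operatorname{div}_h\phi_h\ge0$ wherever $u_h=0$, and

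$$-\operatorname{div}_h\phi_h=\mathbf 1_\Omega-\beta\ \text{ on }h\mathbb Z^2,\qquad\beta\ge0,\qquad\beta=0\text{ off }\partial\Omega,\qquad h^2\sum_z\beta(z)\le1.\tag{5.1}$$

We identify $\phi_h$ with the flow $\tilde\phi_h=h^2\sum_z\phi_h(z)\delta_z$.

### 5.2. The rate of convergence

**Theorem 5.1.** *Assume* (H1)–(H2)*. For every solution $\phi_h$ of $(\mathrm{OF})_d$,*

$$\mathsf d_\Omega(\tilde\phi_h,\phi)\le C\sqrt h.$$

*Proof.* The masses are bounded, so we may assume that $h$ is small. We smooth both discrete solutions at the scale $\eta=h\lceil h^{-1/2}\rceil$.

*Step 1: kernels.* Let $q(s)=\eta^{-1}\cos^2(\pi s/2\eta)$ on $[-\eta,\eta]$, extended by zero, and let $\rho(x)=q(x_1)q(x_2)$. Put

$$\rho_i(x)=\int_0^1\rho(x-\lambda he_i)\,d\lambda\quad(i=1,2),\qquad\rho_0(x)=\int_{[0,1]^2}\rho(x-h\lambda)\,d\lambda.$$

Let $m$ be either $\mathcal L^2$ or $h^2\sum_{z\in h\mathbb Z^2}\delta_z$. For $y\in\mathbb R^2$, set $m_j^y=\rho_j(\cdot-y)\,m$ and $\bar m^y=(m_1^y+m_2^y)/2$. Since $\eta\in h\mathbb N$, these are probability measures. They are carried by $y+[-2\eta,2\eta]^2$ and have barycentre $y+O(h)$.

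The function $\sqrt\rho$ is $C\eta^{-2}$-Lipschitz, so $|\sqrt{\rho_1}-\sqrt{\rho_2}|\le Ch\eta^{-2}$. For $i=1,2$, it follows that

$$\int\Big(\frac{dm_i^y}{d\bar m^y}\Big)^2d\bar m^y\le1+\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2(\cdot-y)\,dm\le1+C\frac{h^2}{\eta^2}\le1+Ch.$$

By the Cauchy–Schwarz inequality and (H2) respectively, we get for all bounded $p_1,p_2$

$$\sum_{i=1}^2\Big(\int p_i\,dm_i^y\Big)^2\le(1+Ch)\int(p_1^2+p_2^2)\,d\bar m^y,\qquad\int k^2\,d\bar m^y\le k^2(y)+Ch.\tag{5.2}$$

We shall also use the concave function $b(x)=\min\{x_1,1-x_1,x_2,1-x_2\}$.

*Step 2: the discrete value.* Here $m$ is the lattice measure. Let $w=u_h$ at the nodes of $\overline\Omega$ and $w=kb$ at the other nodes, and put $v(x)=\int w\,dm_0^x$. Summation by parts gives

$$\partial_1v(x)=\int(\nabla_hw)^1\,dm_2^x,\qquad\partial_2v(x)=\int(\nabla_hw)^2\,dm_1^x.$$

At the nodes of $[0,1)^2$ we have $|\nabla_hw|\le k$. At the other nodes within $C\eta$ of $\Omega$, we have $\nabla_hw=\nabla_h(kb)$. Its norm is at most $k+C\eta$, except within distance $h$ of the two diagonal lines of the square, where it is at most $C$. These exceptional nodes have $\bar m^x$-measure at most $Ch/\eta\le C\eta$. By (5.2),

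$$|\nabla v|\le k+Ch+C\eta\,\mathbf 1_{\{b\le2\eta\}}\quad\text{in }\Omega.$$

Let $y\in\partial\Omega$. At the nodes within $C\eta$ of $y$ we have $w\le k(y)b+Ch$. Inside $\Omega$, this follows by summing the constraint along a grid line. Jensen's inequality then gives $v(y)\le Ch$.

Along a minimal path from $\partial\Omega$, the function $u$ increases at rate at least $k_0$. Such a path therefore has length at most $C\eta$ in $\{b\le2\eta\}$, and we deduce that $v\le u+Ch$ in $\Omega$. Finally, $\int_\Omega v=h^2\sum u_h+O(\eta^2)$, because $w=O(\eta)$ in the boundary layer. Hence

$$\mathcal C(\tilde\phi_h)=(\mathrm M)_d\le\int_\Omega u\,dx+Ch.\tag{5.3}$$

*Step 3: a continuous competitor.* Now $m=\mathcal L^2$. Define a flow $\psi$ by $\psi^i=h^2\sum_z\phi_h^i(z)\rho_i(\cdot-z)$. Since $\partial_i\rho_i=(\rho-\rho(\cdot-he_i))/h$, (5.1) gives $-\operatorname{div}\psi=\mu_h-\nu_h$, where

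$$\mu_h=h^2\sum_{z\in\Omega}\rho(\cdot-z),\qquad\nu_h=h^2\sum_{z\in\partial\Omega}\beta(z)\rho(\cdot-z)\ge0.$$

For bounded $\xi\ge0$, the integral $\int\xi\,d|\psi|$ is the supremum of $\int p\cdot d\psi$ over the fields $|p|\le\xi$. So (5.2) yields

$$\int\xi\,d|\psi|\le(1+Ch)\,h^2\sum_z|\phi_h(z)|\Big(\int\xi^2\,d\bar m^z\Big)^{1/2}.\tag{5.4}$$

In particular, $\mathcal C(\psi)\le\mathcal C(\tilde\phi_h)+Ch$.

We have $0\le\mu_h\le1$, and $\mu_h=\mathbf 1_\Omega$ outside a layer of width $C\eta$ in which $|u|\le C\eta$. Thus $\|\mu_h-\mathbf 1_\Omega\|\le C\eta$ and $\int u\,d\mu_h\ge\int_\Omega u-Ch$. Within $C\eta$ of a point $y\in\partial\Omega$ we also have $u\le k(y)b+Ch$, so $\int u\,d\nu_h\le Ch$ by Jensen's inequality. Combining these bounds with (2.2) and (5.3), we obtain

$$\int_\Omega u-Ch\le\int u\,d(\mu_h-\nu_h)\le\mathcal C(\psi)\le\mathcal C(\tilde\phi_h)+Ch\le\int_\Omega u+Ch.\tag{5.5}$$

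Proposition 4.1, applied to $\phi$ and $\psi$, gives $\mathsf d_\Omega(\psi,\phi)\le C\sqrt h$.

*Step 4: return to the grid.* The kernels have mass one and width $O(\eta)$, so $\|\psi-\tilde\phi_h\|_*\le C\eta$. Let $|\xi|\le1$ and $\operatorname{Lip}\xi\le1$. Applying (5.4) to the nonnegative Lipschitz functions $k/k_0\pm\xi$ gives

$$\int(k/k_0\pm\xi)\,d\big(|\psi|-|\tilde\phi_h|\big)\le C\eta.$$

By (5.5), $|\mathcal C(\psi)-\mathcal C(\tilde\phi_h)|\le Ch$. Hence $\big\||\psi|-|\tilde\phi_h|\big\|_*\le C\eta$, which completes the proof. □

**Remark 5.2.** In shape from shading, Theorem 5.1 applies to any brightness $\mathrm I\in C^{1,1}(\overline\Omega)$ with $0<\mathrm I<1$ on $\overline\Omega$, since $k$ then extends to a weight satisfying (H1)–(H2). Nothing is assumed about the ridges of the surface or the regularity of $\phi$.

## 6. Conclusions, comments and extensions

Under (H1)–(H2) and for compactly supported data, the Beckmann functional grows quadratically near its minimizer, in the bounded Lipschitz norm, as soon as one marginal has bounded density. The estimate can be used a posteriori. Indeed, for an admissible flow $\psi$ and any subsolution $v$, the gap $\mathcal C(\psi)-\int v\,d(\mu-\nu)$ is an admissible value of $\varepsilon$ in (1.3).

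Several questions are not settled here. The exponents in Corollary 2.3 and Theorem 2.6 are optimal, but we do not claim this for Corollary 2.4(1) or for the rate in Theorem 5.1. Our estimates are in a weak norm, so they do not decide whether the discrete flows converge strongly (see [12], Rem. 3.3).

As in Proposition 3.2 of [12], points of maximal brightness are excluded. When $k$ vanishes, natural paths may have unbounded duration, and the horizon $T$ can no longer be fixed. Finally, Lemma 3.3 uses the quadratic form of the kinetic energy through (3.3). A general Finsler metric would require a substitute for this identity.
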